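# The Logarithmic Gap between Distance-Based Tree-Sliced and Sliced Wasserstein Distances on a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sliced Wasserstein (SW) distance makes Optimal Transport cheap by projecting measures onto lines. The Distance-based Tree-Sliced Wasserstein (Db-TSW) distance aims to keep more information. It divides the mass of each point among $k$ concurrent lines according to its distances from them. We determine the order of the resulting gain for measures on a fixed ball. The dimension $d\ge2$, the number $k\ge2$ and the splitting map are fixed, and the root has a bounded, sufficiently decaying density. Write $s$ for the Sliced 1-Wasserstein distance. For every splitting map that is a smooth function, with bounded derivatives, of the distances to the lines, we prove that Db-TSW $\lesssim s\log(e+1/s)$ for every pair of measures. For the nonconstant softmax maps used in practice, we construct pairs attaining this order. If the root density is also bounded below on a neighborhood of the ball, these softmax maps satisfy $s\lesssim$ Db-TSW, and the distortion between the two distances on equally weighted $n$-point clouds is $\Theta(\log n)$. The upper bound rests on a weak-type inequality between weighted and unweighted Radon Transforms. The examples are built from Riesz products.

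## 1 Introduction

Optimal Transport compares probability measures through the cost of moving one onto the other. The Sliced Wasserstein distance (Rabin et al., 2011) avoids most of the computation by averaging over one-dimensional projections. Transport on a tree also has a closed form (Le et al., 2019), and Tran et al. (2024) used this to replace single lines by systems of lines.

The Db-TSW distance of Tran et al. (2025a) lets the division of mass among the lines depend on the distance to each line. Two points with the same projection can then receive different weights, so a tree records positional information that a line discards. That paper reports empirical improvements over SW. We ask how much larger than SW this mechanism can make the distance between two given measures. On a fixed ball, with the parameters fixed, the answer is one logarithmic factor.

**Related work.** Existing comparison theorems relate SW to the Wasserstein distance. On a ball, Bonnotte (2013) proved $\mathrm W_1\lesssim \mathrm{SW}_1^{1/(d+1)}$, and Carlier et al. (2025) obtained the optimal exponent $1/d$ for $d\ge3$. Niles-Weed and Shkrob (2026) and Zighem (2026) treat max-slicing and other transport orders. For $n$-point clouds, the argument of Carrière et al. (2017) gives a factor polynomial in $n$. Since Db-TSW $\lesssim\mathrm W_1$, these results bound the gain from splitting by a power of $1/s$ or of $n$. The theory of Db-TSW and its nonlinear extension (Tran et al., 2025a,b) concerns injectivity, invariance and the metric axioms. We know of no earlier result deciding whether the gain is bounded.

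Our tools come from harmonic analysis. The pseudodifferential view of weighted Radon Transforms is classical (Quinto, 1980). Using Riesz products to make homogeneous multipliers large in $L^1$ is an idea of Wojciechowski (1998) and Kazaniecki and Wojciechowski (2014). Lower bounds for sums of such products are due to Latała (2013) and Bonami et al. (2018). We realize these products as Radon data of compactly supported measures. As in Carlier et al. (2025), the resulting perturbations are visible mainly from a narrow cone of directions.

**Contribution.** In the setting of Section 3.1, we prove three results.

1. For splitting maps that are regular away from the lines, Db-TSW exceeds SW by a factor $O(\log(e+1/s))$ at most. On equally weighted $n$-point clouds the factor is $O(\log n)$, however close together the points are.
2. Both logarithms are attained by every Lipschitz splitting map that distinguishes two points of the ball with the same projection. This includes every nonconstant softmax map.
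3. For these softmax maps, Db-TSW dominates a constant multiple of SW when the root density is bounded below near the ball. This determines the distortion between the two distances up to constants.

**Organization.** Section 2 fixes notation. Section 3 reviews Db-TSW and introduces two properties of splitting maps. Section 4 presents the analytic tools, and Section 5 states the comparison theorems. The proofs are collected in Appendix A.

## 2 Preliminaries

Fix $d\ge2$ and the closed ball $B\subset\mathbb R^d$ of radius $R$ centered at the origin. Let $\mathcal P(B)$ be the probability measures on $B$. Let $\mathcal P_n(B)$ consist of those of the form $\frac1n\sum_{i=1}^n\delta_{x_i}$, with repetitions allowed. We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $d\theta$ is the uniform probability measure on $\mathbb S^{d-1}$.

**Wasserstein Distance.** Throughout, $\sigma=\mu-\nu$ and $\sigma(\psi)=\int\psi\,d\sigma$. By Kantorovich duality, $\mathrm W_1(\mu,\nu)$ is the supremum of $\sigma(\psi)$ over 1-Lipschitz functions $\psi$.

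**Sliced Wasserstein Distance.** For a continuous weight $\psi$, the cumulative weighted Radon Transform of $\sigma$ is
$$F_{\psi\sigma}(t,\theta)=\int_{\{x\cdot\theta\le t\}}\psi\,d\sigma .$$
We use only the sliced distance of order one,
$$\mathrm{SW}(\mu,\nu)=\int_{\mathbb S^{d-1}}\int_{\mathbb R}|F_\sigma(t,\theta)|\,dt\,d\theta .$$

## 3 The original Db-TSW and two properties of splitting maps

### 3.1 Review of Db-TSW

Fix $k\ge2$. A tree system $\mathcal L=(r,\theta_1,\dots,\theta_k)$ consists of the lines $r+\mathbb R\theta_l$, glued at the root $r$ and given the path metric. The directions are either independent and uniform, or form a uniformly random orthonormal system (with $k\le d$). All results cover both choices. The root is independent of the directions and has a fixed density $p$ with
$$p(r)\le C\langle r\rangle^{-d-2}. \tag{1}$$
The uniform and Gaussian root laws of Tran et al. (2025a) satisfy (1).

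A splitting map is a continuous map $\alpha(x,\mathcal L)$ into the simplex $\Delta_{k-1}$. The Radon Transform $\mathcal R^\alpha_{\mathcal L}\mu$ places on line $l$ the orthogonal projection of $\alpha_l(\cdot,\mathcal L)\mu$. Let $\mathrm W_{\mathcal L}(\mu,\nu)$ be the 1-Wasserstein distance on the tree between the two transforms. Then
$$\mathrm T(\mu,\nu):=\text{Db-TSW}(\mu,\nu)=\mathbb E\,\mathrm W_{\mathcal L}(\mu,\nu).$$
The closed form for transport on trees reads
$$\mathrm W_{\mathcal L}=\sum_{l=1}^kQ_{r,\theta_l}\big(\alpha_l(\cdot,\mathcal L)\big),\qquad
Q_{r,\theta}(\psi)=\int_{\mathbb R}\big|F_{\psi\sigma}(t,\theta)-\sigma(\psi)\mathbf 1_{t>r\cdot\theta}\big|\,dt. \tag{2}$$
Thus $\mathrm T$ and $\mathrm{SW}$ are seminorms of $\sigma$, and we also write $\mathrm T(\sigma)$ and $\mathrm{SW}(\sigma)$.

Let $d_l(x)$ be the distance from $x$ to line $l$. The softmax splitting map with parameter $\delta\in\mathbb R$ is
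$$\alpha_l(x,\mathcal L)=\frac{e^{\delta d_l(x)}}{\sum_j e^{\delta d_j(x)}}. \tag{3}$$

**Constants.** Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,k,R,p,\alpha$. They never depend on the measures or on $n$.

### 3.2 Regular and active splitting maps

Put $m=3d+4$ and $\operatorname{dist}(x,\mathcal L)=\min_l d_l(x)$.

**Definition 3.1.** A splitting map is *Lipschitz* if it is Lipschitz in $x$, uniformly in $\mathcal L$. It is *regular* if it is also $C^m$ in $x$ off the lines and, uniformly in $\mathcal L$,
$$|D_x^j\alpha(x,\mathcal L)|\le C\big(1+\operatorname{dist}(x,\mathcal L)^{1-j}\big),\qquad 1\le j\le m.$$
It is *active* if there are a tree $\mathcal L^*$ in the support of the sampling law, an index $l$ and interior points $x^0,x^1$ of $B$ such that
$$(x^1-x^0)\cdot\theta_l^*=0,\qquad \alpha_l(x^0,\mathcal L^*)\ne\alpha_l(x^1,\mathcal L^*).$$

As usual, $\alpha$ is $\mathrm E(d)$-*invariant* if $\alpha(gx,g\mathcal L)=\alpha(x,\mathcal L)$ for every Euclidean isometry $g$.

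**Proposition 3.2.**

(a) *If $\alpha=\beta(d_1,\dots,d_k)$, where $\beta$ is $C^m$ with bounded derivatives, then $\alpha$ is regular.*

(b) *For $\delta\ne0$, the softmax map is regular and active.*

(c) *If $\alpha$ is Lipschitz, then $\mathrm T\lesssim\mathrm W_1$ on $\mathcal P(B)$.*

(d) *If $p$ has full support and $\alpha$ is $\mathrm E(d)$-invariant and not active, then $\mathrm T=\mathrm{SW}$.*

See Appendix A.1 for the proof.

## 4 Radon Transform with weights

By (2), comparing Db-TSW with SW amounts to comparing $F_{\psi\sigma}$ with $F_\sigma$ in $L^1$. In suitable coordinates on the space of hyperplanes, inserting a weight acts as a singular integral operator. This section gives the two consequences that we need.

### 4.1 A weak-type inequality

Let $\mathcal W$ be the set of $C^m$ functions $w$ supported in the closed unit ball whose derivatives of orders $0,\dots,m$ have operator norm at most one. Define
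$$F^*_\sigma(t,\theta)=\sup_{w\in\mathcal W}|F_{w\sigma}(t,\theta)|,\qquad
\mathcal N(\sigma)=\iint|F_\sigma(t,\theta)|\,\langle t\rangle^{-d-1}dt\,d\theta .$$

**Theorem 4.1.** *For every compactly supported finite signed measure $\sigma$ on $\mathbb R^d$ and every $h>0$,*
$$\big|\{(t,\theta):|t|\le2,\ F^*_\sigma(t,\theta)>h\}\big|\le C_d\,\mathcal N(\sigma)/h .$$
*Moreover, $\sup_{w\in\mathcal W}|\sigma(w)|\le C_d\,\mathcal N(\sigma)$.*

Appendix A.2 contains the proof.

*Remark.* The weight may be chosen separately for each hyperplane. For this reason, our upper bound needs no invariance of the splitting map.

### 4.2 Riesz products with weights

Fix $v_0,v_1\in\mathbb R^{d-1}$, a number $\Lambda>0$, and integers $q\ge5$ and $M\ge1$. Put $N=50M$ and $\lambda_j=\Lambda q^{j-1}$ for $1\le j\le N$. Let $u_j$ be $v_0$ if $\lceil j/50\rceil$ is even, and $v_1$ otherwise. For nonzero $\epsilon\in\{-1,0,1\}^N$, set
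$$c_\epsilon=2^{-\sum_j|\epsilon_j|},\qquad \tau_\epsilon=\sum_j\epsilon_j\lambda_j,\qquad x_\epsilon=\frac1{\tau_\epsilon}\sum_j\epsilon_j\lambda_ju_j .$$
Then $\sum_\epsilon c_\epsilon<2^N$, and $\tau_\epsilon$ is a nonzero integer multiple of $\Lambda$. If $j$ is the largest index with $\epsilon_j\neq0$, summing a geometric series gives
$$|\tau_\epsilon|\ge\lambda_j/2,\qquad |x_\epsilon-u_j|\le 2|v_1-v_0|/(q-1). \tag{4}$$

For $A:\mathbb R^{d-1}\to[0,1]$ and $a\in\mathbb R^{d-1}$, define
$$P_A(b)=\sum_{\epsilon\ne0}c_\epsilon A(x_\epsilon)\,e^{i\tau_\epsilon(b+a\cdot x_\epsilon)} .$$
This is a real function with period $2\pi/\Lambda$ and mean zero. Write $\|P\|$ for the mean of $|P|$ over a period.

**Proposition 4.2.** *For every $a$ we have $\|P_1\|\le2$. For Lipschitz $A$, with an absolute constant $C$,*
$$\|P_A\|\ge\frac{M-1}{2}\,|A(v_1)-A(v_0)|-2-\frac{CN}{q}\operatorname{Lip}(A)\,|v_1-v_0| .$$

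The proof is given in Appendix A.3.

*Remark.* A fixed large $q$ suffices for growth of order $N$. The frequencies are then only exponential in $N$, which is what produces a full logarithm below.

## 5 Sharp comparison between Db-TSW and SW

The sampling assumptions of Section 3.1 remain in force.

### 5.1 The gain from splitting

**Theorem 5.1.** *Let $\alpha$ be regular. For distinct $\mu,\nu\in\mathcal P(B)$ and $s=\mathrm{SW}(\mu,\nu)$,*
$$\mathrm T(\mu,\nu)\lesssim s\log(e+1/s).$$
*If $\mu,\nu\in\mathcal P_n(B)$ with $n\ge2$, then also $\mathrm T(\mu,\nu)\lesssim s\log n$.*

Thus any family of pairs that is hard to distinguish with SW remains hard with Db-TSW, up to a logarithm. The next result shows that the logarithm cannot be reduced.

**Theorem 5.2.** *Let $\alpha$ be Lipschitz and active, and let $\nu$ be uniform on $B$. For every sufficiently small $s>0$, there is $\mu\in\mathcal P(B)$ with a smooth density $d\mu/d\nu\in[\frac12,\frac32]$ such that*
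$$\mathrm{SW}(\mu,\nu)\le s,\qquad \mathrm T(\mu,\nu)\gtrsim s\log(1/s).$$
*For every sufficiently large $n$, there are distinct $\mu_n,\nu_n\in\mathcal P_n(B)$ with*
$$\mathrm T(\mu_n,\nu_n)\gtrsim\mathrm{SW}(\mu_n,\nu_n)\log n .$$

These theorems are proved in Appendices A.4 and A.5.

### 5.2 Distortion on point clouds

For softmax splitting, the reverse comparison needs no logarithm.

**Theorem 5.3.** *Let $\alpha$ be the softmax map with $\delta\ne0$. Suppose that $p$ is bounded below by a positive constant on a neighborhood of $B$. Then $\mathrm{SW}\lesssim\mathrm T$ on $\mathcal P(B)$.*

The proof is in Appendix A.6. The hypothesis holds for Gaussian roots and every $R$, and for uniform roots on $[-1,1]^d$ when $R<1$.

**Corollary 5.4.** *Take suprema over distinct $\mu,\nu\in\mathcal P_n(B)$, with $n$ sufficiently large.*

(a) *If $p$ has full support and $\alpha$ is regular and $\mathrm E(d)$-invariant, then either $\mathrm T=\mathrm{SW}$ identically, or $\sup\mathrm T/\mathrm{SW}\asymp\log n$.*

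(b) *Under the assumptions of Theorem 5.3,*
$$\sup\frac{\mathrm T}{\mathrm{SW}}\asymp\log n,\qquad \sup\frac{\mathrm{SW}}{\mathrm T}\asymp1 .$$
*Hence the identity map between the two metrics has distortion $\Theta(\log n)$.*

*Proof.* Combine Theorems 5.1–5.3 with Proposition 3.2. The last supremum is bounded below because two Dirac masses satisfy $\mathrm T\lesssim\mathrm W_1\asymp\mathrm{SW}$. ∎

*Remark.* By (a), regular invariant splitting maps admit no intermediate rate, and softmax already has the largest rate in this class.

## 6 Conclusion

On a fixed ball, with a root density satisfying (1), softmax splitting exceeds ordinary slicing by an unbounded factor. That factor is logarithmic, and no regular splitting map does better. A polynomial gain therefore requires leaving this setting, for instance through rougher splitting maps, nonlinear projections or parameters that vary with the scale.

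These results concern the exact distances with fixed parameters. They do not address the growth of the constants in $d$, $k$ or $\delta$, the Monte Carlo error, or the behavior of gradient descent, all of which may matter in experiments.

## References

- C. Bardos, G. Lebeau, J. Rauch (1992). Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.*
- A. Bonami, R. Latała, P. Nayar, T. Tkocz (2018). Bounds on moments of weighted sums of finite Riesz products. arXiv:1805.10918.
- N. Bonnotte (2013). *Unidimensional and evolution methods for optimal transportation.* PhD thesis.
- G. Carlier, A. Figalli, Q. Mérigot, Y. Wang (2025). Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint.
- M. Carrière, M. Cuturi, S. Oudot (2017). Sliced Wasserstein kernel for persistence diagrams. *ICML.*
- L. Hörmander (1960). Estimates for translation invariant operators in $L^p$ spaces. *Acta Math.*
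- S. Kakutani (1948). On equivalence of infinite product measures. *Ann. of Math.*
- K. Kazaniecki, M. Wojciechowski (2014). Ornstein's non-inequalities Riesz product approach. arXiv:1406.7319.
- R. Latała (2013). $L_1$-norm of combinations of products of independent random variables. arXiv:1305.4406.
- T. Le, M. Yamada, K. Fukumizu, M. Cuturi (2019). Tree-sliced variants of Wasserstein distances. *NeurIPS.*
- J. Niles-Weed, J. Shkrob (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
- E. T. Quinto (1980). The dependence of the generalized Radon transform on defining measures. *Trans. Amer. Math. Soc.*
- J. Rabin, G. Peyré, J. Delon, M. Bernot (2011). Wasserstein barycenter and its application to texture mixing. *SSVM.*
- V.-H. Tran et al. (2024). Tree-sliced Wasserstein distance: a geometric perspective. arXiv:2406.13725.
- H. V. Tran, K. N. M. Nguyen, T. Pham, T. T. Chu, T. Le, T. M. Nguyen (2025a). Distance-based tree-sliced Wasserstein distance. *ICLR.* arXiv:2503.11050.
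- T. Tran et al. (2025b). Tree-sliced Wasserstein distance with nonlinear projection. *ICML.* arXiv:2505.00968.
- M. Wojciechowski (1998). On the strong type multiplier norms of rational functions in several variables. *Illinois J. Math.*
- A. Zighem (2026). Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

## A Theoretical Proofs

We write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$. Half-spaces whose normal lies in the upper hemisphere are parametrized by $z=(a,b)\in\mathbb R^{d-1}\times\mathbb R$:
$$\theta(a)=\frac{(-a,1)}{\langle a\rangle},\qquad t=\frac b{\langle a\rangle},\qquad \{x\cdot\theta\le t\}=\{y\le a\cdot x'+b\}.$$
In these coordinates,
$$dt\,d\theta=c_d\langle a\rangle^{-d-1}dz,\qquad \langle t\rangle^{-d-1}dt\,d\theta=c_d\langle z\rangle^{-d-1}dz. \tag{5}$$

### A.1 Proof of Proposition 3.2

(a) Each $d_l$ is 1-Lipschitz and satisfies $|D^jd_l|\lesssim d_l^{1-j}$ off its line. Apply the chain rule.

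(b) Regularity follows from (a). Choose a tree in the support with $\theta_2\ne\pm\theta_1$. Choose an interior point $x$ of $B$, off the lines, with $t_1\ne0$, where $t_j=(x-r)\cdot\theta_j$. The unit vector $e=\nabla d_1(x)$ is orthogonal to $\theta_1$, and
$$\partial_e\log\alpha_1=\delta\sum_j\alpha_j\,(1-e\cdot\nabla d_j).$$
Every summand is nonnegative. If the sum vanished, then $\nabla d_2(x)=e$, so
$$x-r=t_1\theta_1+d_1e=t_2\theta_2+d_2e,\qquad e\perp\theta_1,\theta_2.$$
This forces $t_1\theta_1=t_2\theta_2$, a contradiction. Hence $\alpha$ is active.

(c) A 1-Lipschitz function on the tree that vanishes at the root is a family of 1-Lipschitz functions $g_l$ with $g_l(0)=0$. By duality,
$$\mathrm W_{\mathcal L}=\sup_{(g_l)}\int\sum_l\alpha_l(x,\mathcal L)\,g_l\big((x-r)\cdot\theta_l\big)\,d\sigma(x). \tag{6}$$
The integrand is $C(1+|r|)$-Lipschitz on $B$, and $\mathbb E|r|<\infty$ by (1).

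(d) By translating the tree, we see that $\alpha_l$ is locally constant on every hyperplane orthogonal to $\theta_l$. So $\alpha_l(x,\mathcal L)=a_l(x\cdot\theta_l)$.

Almost surely, no two directions are parallel. Given $l$ and $h\in\mathbb R$, choose for each $j\neq l$ a vector $e_j\perp\theta_j$ with $e_j\cdot\theta_l=h$. Taking differences along these vectors in the identity $\sum_ja_j(x\cdot\theta_j)=1$ gives $\Delta_h^{k-1}a_l=0$. Thus $a_l$ is a bounded polynomial along every arithmetic progression, and so is constant.

These constants are rotation-invariant functions of the directions. Therefore $\mathbb E[a_l\mid\theta_l]$ does not depend on $\theta_l$, and these expectations sum to one. Formula (2) gives $\mathrm T=\mathrm{SW}$. ∎

### A.2 Proof of Theorem 4.1

The class $\mathcal W$ and the quantity $\mathcal N$ are rotation invariant. Covering the sphere by finitely many caps, it suffices to prove the weak-type bound on $Z=\{|a|\le1,\ |b|\le3\}$. Define
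$$f_\varphi(z)=\int\varphi(x')\mathbf 1_{y\le a\cdot x'+b}\,d\sigma(x),\qquad f=f_1 .$$
The function $f$ is bounded. By (5), $\int|f|\langle z\rangle^{-d-1}dz\lesssim\mathcal N:=\mathcal N(\sigma)$.

**Step 1: two kernels.** Let $\varphi$ be smooth and supported in $\{|x'|\le2\}$, and put $C_\varphi=\|\varphi\|_{C^{d+2}}$. Let $\zeta=(\omega,\tau)$ be the frequency variable dual to $(a,b)$. The function $\mathfrak m(\zeta)=\varphi(\omega/\tau)$, extended by zero to $\tau=0$, is smooth off the origin. It is homogeneous of degree zero and supported where $|\omega|\le2|\tau|$.

Fix $\kappa\in C_c^\infty(\mathbb R^d)$ equal to one near the origin. Define kernels $J,K$ by
$$\widehat J=\frac{(1-\kappa)\,\mathfrak m}{i\tau},\qquad \widehat K=i\tau\kappa\,\mathfrak m .$$
Split both symbols into dyadic pieces with $|\zeta|\asymp2^j$ and integrate by parts $d+2$ times. The pieces of $J$, for which $j\ge-C$, are $O(C_\varphi2^{j(d-1)}\langle2^jz\rangle^{-d-2})$. Applying $\partial_b$ costs a further factor $2^j$. The pieces of $K$, for which $j\le C$, are $O(C_\varphi2^{j(d+1)}\langle2^jz\rangle^{-d-2})$. Summation gives
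$$\|J\|_1\lesssim C_\varphi,\qquad |J|+|\partial_bJ|\lesssim C_\varphi|z|^{-d-2}\ \ (|z|\ge1),\qquad |K|\lesssim C_\varphi\langle z\rangle^{-d-1}. \tag{7}$$

**Step 2: the weight acts as a multiplier.** Put $u=J*f$. We claim that, as distributions,
$$\partial_bf_\varphi=\partial_b^2u+K*f. \tag{8}$$
By Fubini it suffices to treat $\sigma=\delta_x$. Then $f(z)=H(v\cdot z-y)$, where $H$ is the Heaviside function and $v=(x',1)$.

Convolving $f$ with an integrable kernel convolves the profile $H$ with the image of that kernel under $z\mapsto v\cdot z$. The images $J_v,K_v$ have Fourier transforms $\widehat J(\tau v),\widehat K(\tau v)$. Since $\mathfrak m(\tau v)=\varphi(x')$ for $\tau\neq0$, we obtain
$$J_v''+K_v=\varphi(x')\,\delta_0'.$$
The operator $\partial_b$ differentiates the profile, so convolving this identity with $H$ proves (8).

**Step 3: estimates on $Z$.** By (7),
$$\|u\|_{L^1(Z)}+\|K*f\|_{L^1(Z)}\lesssim C_\varphi\mathcal N .$$
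The Mikhlin–Hörmander theorem (Hörmander, 1960) states that a multiplier whose derivatives of order $j\le\lfloor d/2\rfloor+1$ are bounded by $A|\zeta|^{-j}$ has weak type $(1,1)$ with norm $O_d(A)$. Apply it to the symbol $(1-\kappa)\mathfrak m$ of $\partial_bJ$ and the function $f\mathbf 1_{|z|\le5}$. By (7), the rest of $f$ contributes $O(C_\varphi\mathcal N)$ to $\partial_bu$, uniformly on $Z$. Since $f$ is bounded, the same splitting shows that $\partial_bu\in L^2_{\rm loc}$.

Consequently, the function
$$V_\varphi(a,b)=|\partial_bu|+|u|+\int_{-3}^3\big(|u|+|K*f|\big)(a,b')\,db'$$
satisfies
$$|\{z\in Z:V_\varphi(z)>h\}|\lesssim C_\varphi\mathcal N/h. \tag{9}$$

**Step 4: general weights.** Let $w\in\mathcal W$ and $|a|\le1$. The function $w(x',a\cdot x'+b)$ is supported in $|x'|\le1$, $|b|\le2$. Expand it in a Fourier series in $x'\in[-\pi,\pi]^{d-1}$. Then multiply by a smooth cutoff $\chi$ equal to one on $|x'|\le1$ and supported in $|x'|\le2$. This gives
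$$w(x',a\cdot x'+b)=\sum_{\xi\in\mathbb Z^{d-1}}w_\xi(a,b)\,\varphi_\xi(x'),\qquad\varphi_\xi=\chi e^{i\xi\cdot x'}.$$
Here $C_{\varphi_\xi}\lesssim\langle\xi\rangle^{d+2}$, and $|\partial_b^jw_\xi|\lesssim\langle\xi\rangle^{2-m}$ for $j\le2$.

The contribution of $\xi$ to $F_{w\sigma}$ is the Stieltjes integral $\int_{(-\infty,b]}w_\xi\,df_{\varphi_\xi}(a,\cdot)$. With $u,K$ associated with $\varphi_\xi$, it equals almost everywhere
$$w_\xi\,\partial_bu-(\partial_bw_\xi)\,u+\int_{-3}^b\big((\partial_b^2w_\xi)\,u+w_\xi\,K*f\big)\,db'.$$
Indeed, both expressions vanish for $b<-2$, and their $b$-derivatives agree by (8). Taking the supremum over a countable subset of $\mathcal W$ that is dense in the uniform norm, we get
$$F^*_\sigma\lesssim\sum_\xi\langle\xi\rangle^{2-m}V_{\varphi_\xi}\quad\text{a.e. on }Z.$$

If this sum exceeds $h$, then some term exceeds $c\langle\xi\rangle^{-d}h$, because $\sum_\xi\langle\xi\rangle^{-d}<\infty$. By (9), this happens on a set of measure at most
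$$\frac{C\mathcal N}h\sum_\xi\langle\xi\rangle^{2d+4-m}\lesssim\frac{\mathcal N}h .$$
This proves the first assertion. The second follows because $F^*_\sigma(t,\theta)=\sup_w|\sigma(w)|$ for $1\le t\le2$. ∎

### A.3 Proof of Proposition 4.2

Put $\phi_j=\lambda_j(b+a\cdot u_j)$ and $\Pi_j=\prod_{i\le j}(1+\cos\phi_i)$, with $\Pi_0=1$. A relation $\sum n_j\lambda_j=0$ with integers $|n_j|\le2$ forces every $n_j=0$. So for trigonometric polynomials of degree at most two in the separate phases $\phi_j$, the mean of the product is the product of the means. In particular $\|\Pi_j\|=1$. Since $\tau_\epsilon(b+a\cdot x_\epsilon)=\sum\epsilon_j\phi_j$, we have $P_1=\Pi_N-1$, and $\|P_1\|\le2$.

**Main term.** In $P_A$, replace $A(x_\epsilon)$ by $A(u_j)$, where $j$ is the largest index with $\epsilon_j\ne0$. The result is
$$\widetilde P=\sum_jA(u_j)(\Pi_j-\Pi_{j-1})=\big(A(v_0)-A(v_1)\big)\sum_{i=1}^{M-1}(-1)^i\Pi_{50i}+A(u_N)\Pi_N-A(u_1).$$
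We bound the overlaps of the products by their Hellinger affinities, following Kakutani (1948). For $|t|\le1$,
$$1+\frac t2-\sqrt{1+t}=\frac{t^2/4}{1+t/2+\sqrt{1+t}}\ge\frac{t^2}{12}.$$
Hence, for $i<j$,
$$\|\min(\Pi_i,\Pi_j)\|\le\big\|\sqrt{\Pi_i\Pi_j}\big\|\le\Big\|\Pi_i\prod_{i<h\le j}\Big(1+\frac{\cos\phi_h}2-\frac{\cos^2\phi_h}{12}\Big)\Big\|=\Big(\frac{23}{24}\Big)^{j-i}.$$
Nonnegative numbers $f_i$ satisfy $|\sum\pm f_i|\ge\sum f_i-2\sum_{i<j}\min(f_i,f_j)$. Since $(23/24)^{50}<1/5$, the alternating sum in $\widetilde P$ has norm at least $(M-1)/2$. The last two terms of $\widetilde P$ have total norm at most 2.

**Error.** Suppose that the largest nonzero index of $\epsilon$ is $j$. For $i\le j$, let $\epsilon[i]$ be $\epsilon$ with all entries of index less than $i$ set to zero. Then $x_{\epsilon[1]}=x_\epsilon$ and $x_{\epsilon[j]}=u_j$. For $i<j$, (4) gives
$$|x_{\epsilon[i]}-x_{\epsilon[i+1]}|=\left|\frac{\epsilon_i\lambda_i\,(u_i-x_{\epsilon[i+1]})}{\tau_{\epsilon[i]}}\right|\le Cq^{i-j}|v_1-v_0| .$$
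Write $A(x_\epsilon)-A(u_j)$ as a telescoping sum over $i<j$. Its $i$-th term does not depend on $\epsilon_1,\dots,\epsilon_{i-1}$, so summing over those entries produces the factor $\Pi_{i-1}$. The coefficients belonging to $\epsilon_i,\dots,\epsilon_j$ sum to $2^{j-i}$. Therefore
$$\|P_A-\widetilde P\|\le C\operatorname{Lip}(A)|v_1-v_0|\sum_{i<j\le N}(2/q)^{j-i}\le\frac{C'N}q\operatorname{Lip}(A)|v_1-v_0|.\qquad∎$$

### A.4 Proof of Theorem 5.1

Write $W=\mathrm W_1(\mu,\nu)$. Put $D=1$ for general measures and $D=nW$ for measures in $\mathcal P_n(B)$. In both cases $W\lesssim D$. We first prove
$$\mathrm T(\mu,\nu)\lesssim s\log(e+D/s). \tag{10}$$
Below, $\rho$ ranges over $1,\frac12,\frac14,\dots$.

**Step 1: decomposing the splitting map.** Fix $l$ and $\mathcal L$, and let $A=\alpha_l(\cdot,\mathcal L)$. Let $\eta_\rho$ be a standard mollifier of radius $\rho$. Set
$$\zeta_\rho=\mathbf 1_{\operatorname{dist}(\cdot,\mathcal L)\le2\rho}*\eta_\rho,\qquad S_\rho=A*\eta_\rho+(1-\zeta_\rho)(A-A*\eta_\rho).$$
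Then $|S_\rho-A|\lesssim\rho$, and $S_\rho=A$ at distance more than $3\rho$ from the lines.

Since $A$ is Lipschitz, $|D^j(A*\eta_\rho)|\lesssim\rho^{1-j}$ for $j\ge1$. On the support of $1-\zeta_\rho$ the distance to the lines is at least $\rho$. There, regularity gives $|D^j(A-A*\eta_\rho)|\lesssim\rho^{1-j}$ for $0\le j\le m$.

Put $A_1=S_1$, and $A_\rho=S_\rho-S_{2\rho}$ for $\rho<1$. Then $A=\sum_\rho A_\rho$ uniformly, and
$$|D^jA_\rho|\lesssim\rho^{1-j}\qquad(0\le j\le m).$$
For $\rho<1$, the function $A_\rho$ is supported within distance $6\rho$ of the lines.

Fix a smooth $\chi$ supported in the unit ball whose translates by $d^{-1}\mathbb Z^d$ sum to one. Let $\Gamma_\rho$ be the set of points of $(\rho/d)\mathbb Z^d$ within distance $\rho$ of $B$, so that $\#\Gamma_\rho\asymp\rho^{-d}$. On $B$,
$$A_\rho=\sum_{z\in\Gamma_\rho}\psi_{\rho,z},\qquad \psi_{\rho,z}(x)=A_\rho(x)\,\chi\Big(\frac{x-z}\rho\Big).$$
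Each piece has the form $C\rho\,w((x-z)/\rho)$ with $w\in\mathcal W$. It vanishes unless $\rho=1$ or $\operatorname{dist}(z,\mathcal L)\le7\rho$.

**Step 2: averaging over the root.** Let $\sigma_{\rho,z}$ be the image of $\sigma$ under $x\mapsto(x-z)/\rho$. Define
$$M_{\rho,z}=\sup_{w\in\mathcal W}|\sigma_{\rho,z}(w)|,\qquad I_{\rho,z}(\theta)=\int_{-1}^1F^*_{\sigma_{\rho,z}}(t,\theta)\,dt .$$
When $|t-z\cdot\theta|>\rho$, the value of $F_{\psi_{\rho,z}\sigma}(t,\theta)$ is $0$ or $\sigma(\psi_{\rho,z})$. The integrand in (2) vanishes for $|t|>\max(R,|r|)$. Hence
$$Q_{r,\theta}(\psi_{\rho,z})\lesssim\rho^2I_{\rho,z}(\theta)+(1+|r|)\,\rho M_{\rho,z}.$$

Given the directions, the event $\operatorname{dist}(z,\mathcal L)\le7\rho$ confines $r$ to $k$ tubes of radius $7\rho$. By (1), the integral of $(1+|r|)p(r)$ over these tubes is $O(\rho^{d-1})$. For $\rho=1$ we use $\mathbb E(1+|r|)<\infty$ instead.

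The functional $Q_{r,\theta}$ is a seminorm, continuous under uniform convergence on $B$, and each $\theta_l$ is uniform. Writing $\operatorname{avg}_z$ for the average over $\Gamma_\rho$, we obtain
$$\mathrm T(\mu,\nu)\lesssim\sum_\rho\Big(\rho\operatorname{avg}_z\int I_{\rho,z}\,d\theta+\operatorname{avg}_zM_{\rho,z}\Big). \tag{11}$$

**Step 3: the terms $M_{\rho,z}$.** A change of variables gives
$$\mathcal N_{\rho,z}:=\mathcal N(\sigma_{\rho,z})=\iint|F_\sigma(t,\theta)|\;\rho^{-1}\Big\langle\frac{t-z\cdot\theta}\rho\Big\rangle^{-d-1}dt\,d\theta .$$
A slab of width $\rho$ contains $O(\rho^{1-d})$ points of $\Gamma_\rho$. Thus
$$\operatorname{avg}_z\mathcal N_{\rho,z}\lesssim s, \tag{12}$$
and Theorem 4.1 gives $\operatorname{avg}_zM_{\rho,z}\lesssim s$.

For any $w_z\in\mathcal W$ and any signs, $\sum_z\pm w_z((x-z)/\rho)$ is $C/\rho$-Lipschitz, because the supports have bounded overlap. So also $\operatorname{avg}_zM_{\rho,z}\lesssim\rho^{d-1}W\le\rho W$. It follows that
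$$\sum_\rho\operatorname{avg}_zM_{\rho,z}\lesssim\sum_\rho\min(s,\rho W)\lesssim s\log(e+D/s).$$

**Step 4: the terms $I_{\rho,z}$.** Suppose that $0\le g\le H$ on a set of measure at most $V$, and that $|\{g>h\}|\le L/h$ for all $h>0$. Its integral over that set is at most
$$\int_0^H\min(V,L/h)\,dh\le2L\log(e+HV/L). \tag{13}$$
We apply this to $g=F^*_{\sigma_{\rho,z}}$ on $[-1,1]\times\mathbb S^{d-1}$, with $L=C\mathcal N_{\rho,z}$ from Theorem 4.1. Always $g\le2$, so for general measures we may take $HV=4\lesssim D/\rho$.

For point clouds, take an optimal matching $(x_i,y_i)$. Let $E$ be the set of $(t,\theta)$ whose half-space contains exactly one point of some rescaled matched pair. Then
$$|E|\le\sum_i|x_i-y_i|/\rho=nW/\rho .$$
Off $E$, matched points enter the half-space together. Since every $w\in\mathcal W$ is 1-Lipschitz, $g\le W/\rho$ there. So $HV\lesssim D/\rho$ both on $E$ and on its complement.

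The function $L\mapsto L\log(e+c/L)$ is increasing and concave. In either case, (12), (13) and Jensen's inequality give
$$\operatorname{avg}_z\int I_{\rho,z}\,d\theta\lesssim s\log\big(e+D/(\rho s)\big).$$
Multiplying by $\rho$ and summing gives $O(s\log(e+D/s))$. With (11) and Step 3, this proves (10), and hence the first assertion.

**Step 5: point clouds.** We use the argument of Carrière et al. (2017). For $v\ne0$, the probability that $|v\cdot\theta|<\varepsilon|v|$ is at most $C_d\varepsilon$. So with probability at least $1/2$, all $n^2$ differences satisfy
$$|(x_i-y_j)\cdot\theta|\ge cn^{-2}|x_i-y_j|.$$
For such $\theta$, the projected transport cost is at least $cn^{-2}W$. Thus $W\lesssim n^2s$ and $D/s\lesssim n^3$. Now (10) gives the second assertion. ∎

### A.5 Proof of Theorem 5.2

**Step 1: the perturbation.** Rotate coordinates so that the witnesses of activity are $\theta_l^*=e_d$, $x^0=(v_0,y_0)$ and $x^1=(v_1,y_0)$. By continuity, there are $\gamma>0$, a closed interval $I$ around $y_0$ and a neighborhood $U$ of $\mathcal L^*$ with
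$$|\alpha_l((v_0,b),\mathcal L)-\alpha_l((v_1,b),\mathcal L)|\ge\gamma\qquad(b\in I,\ \mathcal L\in U).$$
After shrinking $I$, choose $\chi\in C_c^\infty(\mathbb R)$ equal to one near $I$, with $\{v_0,v_1\}\times\operatorname{supp}\chi$ in the interior of $B$.

Use the notation of Section 4.2 with $\eta=4^{-N}$ and $\Lambda=\eta^{-2}$. By Proposition 4.2, we can fix $q$ so large that, for all large $N$ and all $a$,
$$\|P_{\alpha_l((\cdot,b_0),\mathcal L)}\|\gtrsim N\qquad(b_0\in I,\ \mathcal L\in U). \tag{14}$$

Let $\psi$ be a smooth even probability density supported in the unit ball of $\mathbb R^{d-1}$. Put $\psi_\epsilon(u)=(\eta|\tau_\epsilon|)^{d-1}\psi(\eta|\tau_\epsilon|u)$, which is supported in $|u|\le\eta$. Define
$$G(x',y)=\chi(y)\sum_{\epsilon\ne0}c_\epsilon\,e^{i\tau_\epsilon y}\,\psi_\epsilon(x'-x_\epsilon),\qquad\sigma_N=\partial_yG\,dx .$$
The terms $\epsilon$ and $-\epsilon$ are conjugate, so $G$ is real. The measure $\sigma_N$ has total mass zero. By (4), it is supported in $B$ once $q$ and $N$ are large. Also, $\|\partial_yG\|_\infty\le e^{C_1N}$.

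**Step 2: $\mathrm{SW}(\sigma_N)\lesssim\eta^{d-1}$.** By the symmetry $\theta\mapsto-\theta$, it suffices to consider the upper hemisphere. There $F_{\sigma_N}$ equals $f(a,b)=\int G(x',a\cdot x'+b)\,dx'$, that is,
$$f(a,b)=\sum_\epsilon c_\epsilon e^{i\tau_\epsilon(b+a\cdot x_\epsilon)}\int\psi(u)\,e^{\pm ia\cdot u/\eta}\,\chi\Big(b+a\cdot x_\epsilon+\frac{a\cdot u}{\eta|\tau_\epsilon|}\Big)du,$$
where $\pm$ is the sign of $\tau_\epsilon$.

For $|a|\ge1$, the $u$-derivatives of the amplitude of order $d$ are $O(|a|^d)$, while the phase has gradient of size $|a|/\eta$. Integrating by parts $d$ times gives $|f|\lesssim2^N\eta^d$. Since $F_{\sigma_N}$ vanishes for $|t|>R$, these directions contribute $O(2^N\eta^d)$.

For $|a|\le1$, only a bounded range of $b$ matters. The difference between the last factor and $\chi(b)$ is $O(|a|)$, and so are its $u$-derivatives. Integration by parts gives
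$$f(a,b)=\widehat\psi(a/\eta)\,\chi(b)\,P_1(b)+O\big(2^N|a|\,\langle a/\eta\rangle^{-d-1}\big).$$
Since $\|P_1\|\le2$, the main term has $L^1$ norm $O(\eta^{d-1})$. The error has $L^1$ norm $O(2^N\eta^d)$. As $2^N\eta\le1$, we conclude that
$$\mathrm{SW}(\sigma_N)\le C_2\eta^{d-1}. \tag{15}$$

**Step 3: $\mathrm T(\sigma_N)\gtrsim N\eta^{d-1}$.** Consider the event that $\mathcal L\in U$ and $\theta_l=\theta(a)$ with $|a|\le\eta$. On it, $\widehat\psi(a/\eta)\ge\cos1>1/2$.

This event has probability $\gtrsim\eta^{d-1}$. Indeed, the root is independent of the directions and charges every neighborhood of $r^*$. Given $\theta_l=e_d$, the directions charge every neighborhood of those of $\mathcal L^*$. Their law given $\theta_l=\theta(a)$ is obtained from this one by a rotation close to the identity.

Fix a tree in this event, and let $A=\alpha_l(\cdot,\mathcal L)$. Integration by parts in $y$ shows that $g(b):=F_{A\sigma_N}(b/\langle a\rangle,\theta_l)$ satisfies
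$$g(b)=\int(AG)(x',a\cdot x'+b)\,dx'-\int_{-\infty}^b\!\int(G\,\partial_yA)(x',a\cdot x'+b')\,dx'\,db' .$$
The second term is $C2^N$-Lipschitz in $b$.

Let $J\subset I$ be an interval of length $2\pi/\Lambda$, and fix $b_0\in J$. Suppose $b\in J$ and $|x'-x_\epsilon|\le\eta$. For large $N$ we then have $\chi(a\cdot x'+b)=1$ and $A(x',a\cdot x'+b)=A(x_\epsilon,b_0)+O(\eta)$. Hence, for a constant $C_J$,
$$g(b)=\widehat\psi(a/\eta)\,P_{A(\cdot,b_0)}(b)+C_J+O(2^N\eta)\qquad(b\in J).$$

A function $P$ of mean zero satisfies $\|P-c\|\ge\|P\|/2$ for every constant $c$. By (14), it follows that $\int_J|g-c|\,db\gtrsim N|J|$ for every $c$.

The term subtracted in (2) is constant on each side of the root. The interval $I$ contains disjoint intervals $J$ that avoid the level of the root and have total length at least $|I|/2$. Summing over them gives $Q_{r,\theta_l}(A)\gtrsim N$. Taking expectations,
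$$\mathrm T(\sigma_N)\gtrsim N\eta^{d-1}. \tag{16}$$

**Step 4: probability measures.** Let $N$ be the largest multiple of 50 below $c\log(1/s)$, and put
$$\mu=\nu+\frac{s}{C_2\eta^{d-1}}\,\sigma_N .$$
For a small fixed $c>0$, the density of the added term tends to zero uniformly as $s\to0$. So $\mu$ is a probability measure with the required density bounds. By (15) and (16), $\mathrm{SW}(\mu,\nu)\le s$ and $\mathrm T(\mu,\nu)\gtrsim s\log(1/s)$.

**Step 5: point clouds.** Take $s=n^{-1/(d+1)}$. Move the mass of $\mu$ and $\nu$ to an $s$-net of $B$ with $O(s^{-d})$ points. Round the weights to multiples of $1/n$, preserving the total mass. This gives $\mu_n,\nu_n\in\mathcal P_n(B)$ with $\mathrm W_1$ errors $O(s+s^{-d}/n)=O(s)$. By the triangle inequality and Proposition 3.2(c),
$$\mathrm{SW}(\mu_n,\nu_n)\lesssim s,\qquad \mathrm T(\mu_n,\nu_n)\ge cs\log(1/s)-Cs\gtrsim s\log n .\qquad∎$$

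### A.6 Proof of Theorem 5.3

We express each test function for SW as a bounded superposition of test functions for Db-TSW. Choose $\varepsilon>0$ such that $p\ge c>0$ on the ball of radius $R+2\varepsilon$. Fix $\theta_1$ and take coordinates with $\theta_1=e_d$. All constants below are independent of this choice. Write
$$r=(r',r_d),\qquad u=y-r_d,\qquad \Theta=(\theta_2,\dots,\theta_k),$$
and let $B'_\rho$ be the open ball of radius $\rho$ about the origin in $\mathbb R^{d-1}$.

**Step 1: the softmax weight is an elliptic kernel.** We have $\alpha_1(x,\mathcal L)=K_{u,\Theta}(x'-r')$. Restrict the parameters to the compact set
$$\varepsilon/4\le|u|\le R+\varepsilon,\qquad|\theta_j\cdot e_d|\le c_0\quad(j\ge2). \tag{17}$$
For small $c_0>0$, the points $(v,u)$ with $|v|\le2R+2\varepsilon$ stay away from the lines $\mathbb R\theta_j$, $j\ge2$. On this region $d_2,\dots,d_k$ are analytic, while $d_1=|v|$. Splitting (3) into its even and odd parts in the variable $d_1$ gives
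$$K(v)=K^0(v)+|v|K^1(v),\qquad K^1(0)=\delta K(0)\big(1-K(0)\big)\ne0,$$
with $K^0,K^1$ smooth in $(v,u,\Theta)$.

Multiply $K$ by a smooth cutoff equal to one on $B'_{2R+\varepsilon}$ and supported in $B'_{2R+2\varepsilon}$. Away from the origin, the Fourier transform of $|v|$ on $\mathbb R^{d-1}$ is a nonzero multiple of $|\xi|^{-d}$. Therefore, with $c'_d\neq0$,
$$\widehat K(\xi)=c'_dK^1(0)\,|\xi|^{-d}+O(|\xi|^{-d-1})\qquad(|\xi|\to\infty). \tag{18}$$
In the same way, all parameter derivatives of $\widehat K$ are $O(\langle\xi\rangle^{-d})$. So
$$S_{u,\Theta}:H^d_0(B'_{R+\varepsilon})\to H^{2d}(B'_R),\qquad Sh=(K*h)|_{B'_R},$$
is a bounded operator that depends smoothly on the parameters.

**Step 2: $S$ is onto.** The dual of $H^{2d}(B'_R)$ consists of the distributions $f\in H^{-2d}(\mathbb R^{d-1})$ supported in $\overline{B'_R}$. The transpose of $S$ is $S^tf=(\check K*f)|_{B'_{R+\varepsilon}}$, where $\check K(v)=K(-v)$. By (18), and because $K$ is smooth off the origin,
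$$\|f\|_{H^{-2d}}\lesssim\|\check K*f\|_{H^{-d}}+\|f\|_{H^{-2d-1}}\lesssim\|S^tf\|_{H^{-d}(B'_{R+\varepsilon})}+\|f\|_{H^{-2d-1}} .$$
By Rellich compactness, $S^t$ has closed range and a finite-dimensional kernel.

We eliminate the kernel by a device familiar from control theory (Bardos et al., 1992). If $S^tf=0$, then $\check K*f\in C_c^\infty$, so $f$ is smooth by (18). All derivatives $\partial_1^jf$ then lie in the kernel, and so are linearly dependent. Hence a nonzero polynomial in $\xi_1$ annihilates $\widehat f$, and $f=0$. Thus $S$ is onto.

With $S^*$ the Hilbert adjoint, put $h_{u,\Theta}=S^*(SS^*)^{-1}1$. This depends smoothly on the parameters, and $H^d(\mathbb R^{d-1})\subset L^\infty$. So $h_{u,\Theta}(r')$ is bounded and Lipschitz in $u$, uniformly on (17). It satisfies
$$\int_{B'_{R+\varepsilon}}K_{u,\Theta}(x'-r')\,h_{u,\Theta}(r')\,dr'=1\qquad(|x'|\le R). \tag{19}$$

**Step 3: test functions.** Choose a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes for $|u|\le\varepsilon/4$ and equals one for $|u|\ge\varepsilon/2$. Then
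$$Z(y)=\int_{-\varepsilon}^\varepsilon\zeta(y-r_d)\,dr_d\ge\varepsilon.$$
Let $\Omega=B'_{R+\varepsilon}\times[-\varepsilon,\varepsilon]$, a set on which $p\ge c$. Given a 1-Lipschitz function $g$ with $g(0)=0$, define for $r\in\Omega$ and $|u|\le R+\varepsilon$
$$g_r(u)=\zeta(u)\,h_{u,\Theta}(r')\,\frac{g(u+r_d)}{Z(u+r_d)} .$$
These functions are uniformly Lipschitz and vanish at zero. By (19),
$$g(y)=\int_\Omega\alpha_1(x,\mathcal L)\,g_r(y-r_d)\,dr\qquad(x\in B).$$
Integrate against $\sigma$, apply (6), and take the supremum over $g$. For every $\Theta$ allowed in (17), this gives
$$\int_{\mathbb R}|F_\sigma(t,\theta_1)|\,dt\lesssim\int\mathrm W_{\mathcal L}(\mu,\nu)\,p(r)\,dr .$$
Given $\theta_1$, such $\Theta$ occur with a fixed positive probability, which equals one for orthogonal systems. Averaging over the directions gives $\mathrm{SW}\lesssim\mathrm T$. ∎
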